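# Sampling perfect matchings in parallel from approximate counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reduce the parallel sampling of perfect matchings in an arbitrary graph to approximate counting. Suppose that an $n$-vertex graph has a perfect matching, and that for each vertex $u$ we are given, within a polynomial factor, the number of matchings that miss $u$ and exactly one other vertex. Then a PRAM with unit-cost arithmetic can generate an almost uniform perfect matching in time $O(\log^3 n)$ with $n^{O(\log n)}$ processors. For bipartite graphs, time $O(\log^2 n)$ and polynomially many processors suffice. Hence, on any class of graphs closed under vertex deletion, almost uniform generation of perfect matchings is in quasi-RNC if and only if approximate counting is. For bipartite classes the same holds with RNC. The technique is a genetic system on matchings whose relative entropy from its fixed point decays geometrically with the number of generations.

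## 1 Introduction

Given a graph and an $\epsilon>0$, the *almost uniform generation problem* for perfect matchings asks for a random perfect matching whose law is within variation distance $\epsilon$ of the uniform law. Sequentially, this is equivalent to approximate counting [JVV86]. Both problems can be solved in polynomial time. This was proved first for graphs with few near-perfect matchings relative to perfect ones [JS89], then for bipartite graphs [JSV04], and recently for all graphs [Ope26, LM26].

The parallel question goes back to Mulmuley, Vazirani and Vazirani [MVV87]. The standard tools do not answer it. The reduction from sampling to counting fixes one edge at a time, and following a prescribed trajectory of the usual Markov chain is P-complete [Ten95].

Díaz, Serna and Spirakis [DSS96] proposed to replace the chain by a *genetic system*, in which each generation is obtained by mating members of the previous one. They announced convergence in $O(\log n)$ generations for matchings of all sizes, and they asked for a parallel form of self-reducibility. Their convergence argument takes the transition matrices of different generations to have a common eigenbasis, which is not justified. We follow their plan but use none of their statements.

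The bounds in the recent literature are polynomial. Matchings of all sizes can be sampled in depth $\widetilde O(\min\{\Delta,m^{1/3},\sqrt n\})$ in a graph with $m$ edges and maximum degree $\Delta$ [MY26]. With a counting oracle, any distribution on $n$ coordinates can be sampled in $\widetilde O(\sqrt n)$ rounds [ABC+25], and some need $\widetilde\Omega(n^{1/3})$ rounds of polynomially many queries [AGR24]. Polylogarithmic reductions are known when all exponential tilts have bounded covariance [AHL+23, ACV24], but this fails already for the perfect matchings of a long even cycle. Even for planar graphs, where exact counting is in NC, the sampler of [ABC+25] takes time $\widetilde O(n^{1/4})$.

We show that for perfect matchings, in any graph, *one round of $n$ crude counting queries is enough*. Given the answers, the rest takes polylogarithmic time. It uses $n^{O(\log n)}$ processors in general, and polynomially many if the graph is bipartite (Theorem 5). This gives a parallel version of the equivalence in [JVV86] for perfect matchings. It also shows that every graph has an $O(n\log n)$-bit string, computable in randomized polynomial time, with which its perfect matchings can be sampled within these bounds. We do not show how to compute the counts themselves in parallel for all graphs.

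There are two parts to the proof. The first is a genetic system that raises the weight given to large matchings by a constant factor from one level to the next. A child is one parent, augmented along a random subset of the augmenting paths supplied by the other. Mating by exchange of alternating paths comes from Rabinovich, Sinclair and Wigderson [RSW92]. Exchanges between replicas with different parameters appear in [SW86] and, for perfect matchings, in [Ope26]. What we add is an entropy inequality for one mating, with constants independent of the graph and its weights.

This is enough for bipartite graphs, but odd sets are an obstacle. For instance, join two triangles with edges of weight 1 by three disjoint edges of weight $2^{-n}$. Every perfect matching uses a light edge. A matching that misses one vertex of each triangle needs none, so it is exponentially heavier. In general such odd sets are nested inside each other.

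The second part deals with the nesting. We use the idea of [Ope26] of completing the graph, at negligible cost, to one whose weights are within a polynomial factor of an ultrametric. We show that the $n$ counts determine such a completion. We then rescale the ultrametric so that the graph falls into parts of at most half the size, and let the genetic system join samples from the parts.

In Section 2 we define the genetic system, and in Section 3 we bound its convergence rate. Section 4 gives the parallel simulation. Section 5 treats ultrametric weights, and Section 6 proves the main theorem and its consequences. Section 7 lists open problems.

## 2 The mating rule and the genetic system

A weighted graph $G$ has a set $V$ of $n$ vertices and symmetric weights $a_{uv}\ge0$. Its edges are the pairs of positive weight. A matching $M$ has weight $a(M)=\prod_{e\in M}a_e$, and the vertices it does not cover are its *holes*.

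Let $Z(S)$ be the total weight of the matchings whose set of holes is $S$, and put $Z=Z(\emptyset)$. If $Z>0$, let $\pi(M)=a(M)/Z$ on perfect matchings. The law $\pi$ does not change if each $a_{uv}$ is multiplied by $c\,g_ug_v$, with $c,g_u>0$. We call this a *rescaling*.

For an *activity* $\lambda>0$, define on the set of all matchings
$$\mu_\lambda(M)=\frac{\lambda^{|M|}a(M)}{\Xi_\lambda(G)},$$
where $\Xi_\lambda(G)$ is the normalizing sum. We write $D(\cdot\|\cdot)$ for relative entropy with natural logarithms, and we let a random variable stand for its law.

Let $\theta\le 1/2$ be a positive rational absolute constant, to be fixed in Section 3. The union of two matchings $Y$ and $X$ splits $V$ into alternating paths and cycles. Isolated vertices count as paths, and common edges count as cycles. A component is *augmenting* if it has one more edge of $X$ than of $Y$.

**Definition 1 (Mating Rule).** *From parents $Y$ and $X$, select each augmenting component independently with probability $\theta$. Exchange the edges of $Y$ and $X$ on the selected components, obtaining $Y'$ and $X'$. The offspring is $Y'$.*

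Write $\nu'*\nu$ for the law of $Y'$ when $Y\sim\nu'$ and $X\sim\nu$ are independent. The genetic system has levels $j=0,\dots,L$, with activities $\lambda_j=\lambda_0(1-\theta)^{-j}$. Let $\Pi_t^j$ be the law at level $j$ in generation $t$. The laws $\Pi_t^0$ are supplied from outside. For $j\ge1$, the law $\Pi_0^j$ is concentrated on the empty matching, and
$$\Pi_{t+1}^j=\Pi_t^{j-1}*\Pi_t^j. \tag{1}$$

We shall study a mating one component at a time. Fix a vertex $v$. The *picture* of an ordered pair $(M,M')$ is $\omega=(C,M_C,M'_C)$. Here $C$ is the vertex set of the component of $v$, and $M_C,M'_C$ are the restrictions to it. The picture is augmenting if $|M'_C|=|M_C|+1$. Let $\bar\omega=(C,M'_C,M_C)$.

The picture of $(Y',X')$ is obtained from that of $(Y,X)$ by a *flip*: an augmenting $\omega$ becomes $\bar\omega$ with probability $\theta$, and nothing else changes.

**Lemma 1.** *Let $\lambda'=(1-\theta)\lambda$. Let $Q$ and $Q'$ be the laws of the picture under $\mu_{\lambda'}\times\mu_\lambda$ and $\mu_\lambda\times\mu_{\lambda'}$, respectively. Then $Q(\bar\omega)=(1-\theta)Q(\omega)$ for augmenting $\omega$, and the flip carries $Q$ to $Q'$.*

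*Proof.* We have
$$Q(\omega)=\lambda'^{|M_C|}\lambda^{|M'_C|}a(M_C)a(M'_C)\,
\frac{\Xi_{\lambda'}(G-C)\,\Xi_\lambda(G-C)}{\Xi_{\lambda'}(G)\,\Xi_\lambda(G)},$$
and $Q'(\omega)=Q(\bar\omega)$. This gives the first claim. It also gives $Q'(\omega)=Q(\omega)$ when $|M_C|=|M'_C|$. For augmenting $\omega$, the flip leaves mass $(1-\theta)Q(\omega)=Q'(\omega)$ on $\omega$, and mass $Q(\bar\omega)+\theta Q(\omega)=Q'(\bar\omega)$ on $\bar\omega$. □

## 3 Analyzing the convergence rate of the genetic system

The picture of $(M,M')$ can be found by a decision tree. Ask for the partner of $v$ in $M$, then for the partner of that vertex in $M'$, and so on, until the cycle closes or a hole is met. In the second case return to $v$ and do the same, starting with $M'$. The leaves of the tree are the pictures. Call a node *marked* if it asks about the first matching $M$.

Let $P$ and $Q$ be positive laws on the leaves. For a path $v_0,v_1,\dots$ from the root to a leaf, put
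$$t_i=\ln\frac{P(v_{i+1}\mid v_i)}{Q(v_{i+1}\mid v_i)} .$$
Let $\chi_i$ be 1 if $v_i$ is marked and 0 otherwise. Define on the leaves
$$f=\exp\sum_i\chi_it_i,\qquad f'=\exp\sum_i(1-\chi_i)t_i .$$
Then $ff'=P/Q$. Both $fQ$ and $f'Q$ are probability laws, since each uses the transitions of $P$ at some nodes and those of $Q$ at the others. Put
$$J=D(P\|Q),\qquad I(P\|Q)=\mathbb E_P\ln f .$$
Thus $I$ is the part of the chain rule for $J$ that comes from the marked nodes, and $0\le I\le J$. It is a relative form of directed information [Mas90].

We want to show that a flip increases $I$ by at most $O(\theta)J$. The main step is the next lemma, an entropy analogue of the classical $H^1$–BMO estimate for martingales [Gar73]. All implied constants in this section are absolute.

**Lemma 2.** *Let $w$ be a function on the leaves with $|w|\le2$. Put $W_i=\mathbb E_Q[w\mid v_i]$ and $\Delta_i=W_{i+1}-W_i$. Then*
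$$\Big|\,\mathbb E_P\Big[w\ln f-\sum_i\chi_i\Delta_i\Big]\Big|=O(J).$$

*Proof.* All expectations are under $P$, and $\mathbb E_i$ is conditional on $v_i$. Put
$$k_i=\mathbb E_it_i,\qquad \sigma_i^2=\mathbb E_i\Delta_i^2,\qquad
\ell_i=\sum_{j<i}\chi_jt_j,\qquad \rho_i=\sqrt{1-\cos\ell_i},$$
and let $\ell=\ln f$ be the final value of $\ell_i$. By the chain rule, $\mathbb E\sum_ik_i=J$.

Let $\psi(t)=t-1+e^{-t}$ and $m(t)=\min\{t^2,|t|\}$, so that $m\le3\psi$. Since $\mathbb E_ie^{-t_i}=1$ and $\mathbb Ee^{-\ell}=1$, we have $\mathbb E_i\psi(t_i)=k_i$ and $\mathbb E\psi(\ell)=I$. Hence
$$\mathbb E_i\,m(t_i)\le3k_i,\qquad \mathbb E\,m(\ell)\le3J. \tag{2}$$
As $W_i$ is a martingale under $Q$, we have $\mathbb E_i[e^{-t_i}\Delta_i]=0$. Together with $|\Delta_i|\le4$, this gives
$$\mathbb E_i\Delta_i=\mathbb E_i[(t_i-\psi(t_i))\Delta_i]=\mathbb E_i[t_i\Delta_i]+O(k_i). \tag{3}$$
Moreover $|t_i\Delta_i|\le\sqrt{m(t_i)}\,|\Delta_i|+4m(t_i)$. By Cauchy–Schwarz, (2) and (3),
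$$\mathbb E_i|t_i\Delta_i|+|\mathbb E_i\Delta_i|=O(\sigma_i\sqrt{k_i}+k_i). \tag{4}$$

For $h=\sin$ or $h=\cos$ we have $h(\ell_{i+1})=h(\ell_i)+h'(\ell_i)\chi_it_i+O(m(t_i))$. Also, $|\sin\ell_i|$ and $1-\cos\ell_i$ are both $O(\rho_i)$.

Apply this first to $F_i=W_i\sin\ell_i$. By (2), (3) and (4),
$$\mathbb E_i[F_{i+1}-F_i-\chi_i\Delta_i]
=\big(\sin\ell_i+\chi_i(\cos\ell_i-1)\big)\mathbb E_i\Delta_i+O(k_i)
=O(\rho_i^2\sigma_i^2+k_i).$$
Sum over $i$. Since $F_0=0$ and $|\ell-\sin\ell|=O(m(\ell))$, we get
$$\Big|\,\mathbb E\Big[w\ell-\sum_i\chi_i\Delta_i\Big]\Big|=O\Big(J+\mathbb E\sum_i\rho_i^2\sigma_i^2\Big).$$

To bound the last sum, take $H_i=(1-\cos\ell_i)W_i^2$. Then
$$H_{i+1}-H_i=\rho_i^2(2W_i\Delta_i+\Delta_i^2)+(W_i+\Delta_i)^2\chi_it_i\sin\ell_i+O(m(t_i)).$$
By (2) and (4),
$$\mathbb E_i[H_{i+1}-H_i]=\rho_i^2\sigma_i^2+O(\rho_i\sigma_i\sqrt{k_i}+k_i)\ge\tfrac12\rho_i^2\sigma_i^2-O(k_i).$$
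We have $H_0=0$, and the final value of $H_i$ is $O(m(\ell))$. Summing gives $\mathbb E\sum_i\rho_i^2\sigma_i^2=O(J)$. □

**Lemma 3.** *Let $Q,Q'$ be as in Lemma 1. Let $P$ be a positive law on the leaves, and let $P'$ be its image under the flip. Then*
$$I(P'\|Q')\le I(P\|Q)+O(\theta)\,D(P\|Q).$$

*Proof.* Let each augmenting $\omega$ jump to $\bar\omega$ at rate 1, for a time $s_1=-\ln(1-\theta)\le2\theta$. This realizes the flip. Let $P_s,Q_s$ be the laws at time $s$, with the corresponding $f,f',J$. By data processing, $J\le D(P\|Q)$. So it suffices to show that $\frac{d}{ds}I(P_s\|Q_s)\le O(J)$.

Write $\dot Q_s=wQ_s$. For augmenting $\omega$ we have $w(\omega)=-1$ and
$$w(\bar\omega)=Q_s(\omega)/Q_s(\bar\omega)\le 1/(1-\theta)\le2 .$$
Elsewhere $w=0$. The derivative of $\ln Q_s(v_{i+1}\mid v_i)$ is $\Delta_i$. The derivative of $\ln P_s(v_{i+1}\mid v_i)$ has mean zero under $P_s$, given $v_i$. Putting $r=ff'$, we obtain
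$$\frac{d}{ds}I=\mathbb E_{P_s}\Big[w\ln f-\sum_i\chi_i\Delta_i\Big]
+\sum_{\omega\text{ augmenting}}Q_s(\omega)\big(r(\omega)-r(\bar\omega)\big)\ln f(\bar\omega). \tag{5}$$
The first term is $O(J)$ by Lemma 2.

For the second, let $\varphi(x)=x\ln x-x+1$, so that $\mathbb E_{Q_s}\varphi(r)=J$. The inequalities $x\ln y\le\varphi(x)+y-1$ and $y\ln y\ge y-1$ give
$$\big(r(\omega)-r(\bar\omega)\big)\ln f(\bar\omega)\le\varphi(r(\omega))-U(\bar\omega),
\qquad\text{where } U=(f-1)(f'-1).$$
Now $\mathbb E_{Q_s}U=0$, and
$$U=(\sqrt r-1)^2-(\sqrt f-\sqrt{f'})^2\le(\sqrt r-1)^2\le\varphi(r).$$
Hence $\mathbb E_{Q_s}|U|\le2J$. Since $Q_s(\omega)\le2Q_s(\bar\omega)$, the second term of (5) is at most $5J$. □

We now fix $\theta$ so that the factor $O(\theta)$ in Lemma 3 is at most $1/4$.

**Theorem 1.** *Let $G$ be any weighted graph, let $\lambda>0$, and put $\lambda'=(1-\theta)\lambda$. The offspring $Y'$ of independent parents $Y$ and $X$ satisfies*
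$$D(Y'\|\mu_\lambda)\le\tfrac54D(Y\|\mu_{\lambda'})+\tfrac14D(X\|\mu_\lambda).$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. By continuity, we may assume that the laws of $X$ and $Y$ have full support. Let $\omega$ and $\omega'$ be the pictures of $(Y,X)$ and $(Y',X')$, with laws $P$ and $P'$. Both have the same vertex set $C$.

Fixing $\omega$ imposes one condition on $Y$ and a separate one on $X$. So, given $\omega$, the restrictions of $Y$ and $X$ to $G-C$ are independent. Given $(\omega,\omega')$, they have the same joint law, and the restriction of $Y'$ is their offspring. Let $d_Y,d_X,d_{Y'}$ be the expected conditional relative entropies of these three restrictions. The reference laws are $\mu_{\lambda'},\mu_\lambda,\mu_\lambda$ on $G-C$, respectively. By induction,
$$d_{Y'}\le d_Y+\tfrac14(d_X+d_Y). \tag{6}$$

Under a product law, the transition at a node is the law of the answer given the earlier answers about the same matching. The chain rule therefore gives
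$$D(Y\|\mu_{\lambda'})=I(P\|Q)+d_Y,\qquad
D(Y\|\mu_{\lambda'})+D(X\|\mu_\lambda)=D(P\|Q)+d_Y+d_X. \tag{7}$$

Let $\nu$ be the law of $Y'$. Factor $\nu(Y')/\mu_\lambda(Y')$ into ratios of conditional probabilities, one for each marked question on the path to $\omega'$ and one for the restriction to $G-C$. The denominators are the marked transitions of $Q'$ and the law $\mu_\lambda$ on $G-C$.

Replace each numerator by the true conditional probability given the current node, or given $(\omega,\omega')$ for the last one. By nonnegativity of relative entropy, this cannot decrease the expected logarithm. Thus
$$D(Y'\|\mu_\lambda)\le I(P'\|Q')+d_{Y'} .$$
Now apply Lemma 3, (6) and (7). □

In particular, $(\mu_{\lambda_j})_j$ is a fixed point of (1).

**Theorem 2.** *Suppose that $\Gamma\ge\ln(1/\mu_{\lambda_L}(\emptyset))$ and that $D(\Pi_t^0\|\mu_{\lambda_0})\le2^{-t}\Gamma$ for all $t\le T$. Then, for all $t\le T$ and $j\le L$,*
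$$D(\Pi_t^j\|\mu_{\lambda_j})\le5^j2^{-t}\Gamma .$$

*Proof.* The cases $j=0$ and $t=0$ follow from the hypotheses, since $\mu_\lambda(\emptyset)$ decreases with $\lambda$. The induction step is Theorem 1, because $\frac54 5^{j-1}+\frac14 5^j=\frac12 5^j$. □

## 4 Parallel simulation

We use a CREW PRAM on which an arithmetic operation, or the toss of a coin with a given rational bias, takes unit time. Input numbers are rationals of $n^{O(1)}$ bits. The numbers we compute also have polynomial length. Charging for bits would therefore multiply the time by a polylogarithmic factor and the number of processors by a polynomial factor.

We shall nest several genetic systems, and the next definition keeps track of their cost. Fix a last generation $T\ge1$.

**Definition 2.** *A generator of cost $\Gamma\ge1$ for a law $\mu$ is a sequence of randomized algorithms $\mathcal A_0,\dots,\mathcal A_T$ such that:*

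- *$\mathcal A_t$ performs at most $3^t\Gamma$ operations;*
- *its output has relative entropy at most $2^{-t}\Gamma$ from $\mu$;*
- *no chain of dependent operations in $\mathcal A_t$ contains more than $t$ matings.*

**Lemma 4.** *A generator of cost $\Gamma$ for $\mu_{\lambda_0}$ gives one for $\mu_{\lambda_L}$ of cost $5^L\Gamma'$, where*
$$\Gamma'=\Gamma+\ln(1/\mu_{\lambda_L}(\emptyset))+n^{O(1)}.$$

*Proof.* A mating takes time $O(\log n)$ and $n^{O(1)}$ operations. Each vertex on a path finds its ends by pointer jumping, and the smaller end tosses the coin.

Let $\Pi_t^0$ be the output law of $\mathcal A_t$. To sample from $\Pi_{t+1}^j$, produce its two parents independently and in parallel, and mate them. By induction this takes at most $2\cdot3^t\Gamma'+\Gamma'\le3^{t+1}\Gamma'$ operations, with at most $t+1$ matings on a chain. The accuracy follows from Theorem 2. □

A *test* for $\mu$ is a procedure with $n^{O(1)}$ operations and time $O(\log n)$. It reads one independent sample from each of at most $n$ given laws, and it either rejects or accepts with an output. Conditional on acceptance, the output must have law $\mu$.

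**Lemma 5.** *Suppose that a test for $\mu$ accepts with probability at least $\alpha$, and that its input laws have generators of cost $\Gamma$. Suppose also that we know some $M_0$ with $\mu(M_0)\ge e^{-\Lambda}$. Then $\mu$ has a generator of cost $\Gamma n^{O(1)}(T+\Lambda)/\alpha$.*

*Proof.* Run $R=\lceil(T+\Lambda)/\alpha\rceil$ independent tests in parallel. Return the first accepted output, or $M_0$ if there is none. With exact inputs, the result has a law $\tilde\mu\le(1+e^{-T})\mu$.

With inputs from the algorithms of index $t$, data processing bounds the relative entropy from $\tilde\mu$ by $Rn2^{-t}\Gamma$. The relative entropy from $\mu$ is larger by at most $e^{-T}$. □

Each use of this lemma adds $O(\log(nR))$ to the time.

**Lemma 6.** *Let $V$ be partitioned so that all weights between different parts are at most 1, and let $\lambda\le n^{-2}$. There is a test for $\mu_\lambda$ on $G$ that reads a sample of $\mu_\lambda$ on each part and accepts with probability at least $1/2$.*

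*Proof.* Take the union of the samples. Add each edge $e$ between different parts independently with probability $\lambda a_e/(1+\lambda a_e)$. Accept if the result is a matching. Each matching $M$ arises with probability proportional to $\lambda^{|M|}a(M)$. With probability at least $1-\lambda n^2/2$, no edge is added. □

**Theorem 3.** *Let all weights be at most 1, let $\lambda>0$ and $0<\epsilon<1$, and put $N=n(1+\lambda)/\epsilon$. Then $\mu_\lambda$ can be sampled within variation distance $\epsilon$ with $O(\log N)$ generations, in time $O(\log n\log N)$, with $N^{O(1)}$ processors.*

*Proof.* Take the least $L\ge0$ with $\lambda_0=(1-\theta)^L\lambda\le n^{-2}$. Apply Lemma 6 to the partition into single vertices, and then Lemmas 5 and 4. This gives a generator for $\mu_\lambda$ of cost $\Gamma=(NT)^{O(1)}$. If $T$ is a large enough multiple of $\log N$, then $2^{-T}\Gamma\le\epsilon^2$. Run $\mathcal A_T$ and apply Pinsker's inequality. □

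For unit weights and $\lambda=1$, this is the RNC generator sought in [DSS96]. It also gives the RNC approximation scheme for the number of matchings asked for there. Indeed, $\Xi_{\lambda/(1+1/n)}/\Xi_\lambda$ is the mean under $\mu_\lambda$ of $(1+1/n)^{-|M|}$, which lies in $[1/2,1]$. All such ratios between the activities $1$ and $\epsilon/n^2$ can be estimated at the same time.

## 5 Ultrametric weights

A positive symmetric function $b$ on pairs of distinct vertices is an *ultrametric similarity* if $b_{uw}\ge\min\{b_{uv},b_{vw}\}$ for all distinct $u,v,w$. Equivalently, the least value on each triangle is attained at least twice. We say that $a$ is *$A$-ultrametric*, with witness $b$, if $b/A\le a\le b$ on all pairs.

The values of $b$ may range over exponentially large ratios, so Theorem 3 is not enough to reach the perfect matchings. We first move the root of the hierarchy defined by $b$ to its centre.

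**Lemma 7.** *Let $b$ be an ultrametric similarity on $m\ge2$ vertices. There is a rescaling $\hat b\ge1$ of $b$ that is again an ultrametric similarity, and a partition into parts of size at most $m/2$, such that $\hat b=1$ between different parts.*

*Proof.* For any $\beta$, each of the relations $b_{uv}\ge\beta$ and $b_{uv}>\beta$, together with equality of vertices, is an equivalence relation. Let $\beta$ be the largest value of $b$ for which the first has a class $C$ with more than $m/2$ vertices. The parts will be the complement of $C$, if it is nonempty, and the classes of $b_{uv}>\beta$ inside $C$. All have size at most $m/2$.

Put $h_u=\beta$ for $u\in C$. For $u\notin C$ put $h_u=b_{uc}<\beta$, which does not depend on the choice of $c\in C$. Then $b_{uv}\ge\min\{h_u,h_v\}$, with equality if $h_u\ne h_v$. Define
$$\hat b_{uv}=\frac{\beta\,b_{uv}}{h_uh_v},\qquad \hat h_u=\frac{\beta}{h_u}\ge1 .$$
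Then $\hat b_{uv}\ge\min\{\hat h_u,\hat h_v\}$, with equality if $\hat h_u\ne\hat h_v$. It follows that $\hat b\ge1$, and that $\hat b=1$ between $C$ and its complement. Inside $C$ we have $\hat b=b/\beta$, so $\hat b=1$ between different parts there too.

On a triangle where $\hat h$ is constant, $\hat b$ is a multiple of $b$. On any other triangle, two sides join a vertex of least $\hat h$ to a vertex of larger $\hat h$. Both have this least value, and the third side has at least this value. So $\hat b$ is an ultrametric similarity. □

To use Lemma 6 we need matchings of all sizes on each part, whereas a recursive call returns a perfect matching. The next lemma converts one into the other. It uses the theorem of Heilmann and Lieb [HL72]: for nonnegative weights on $2d$ vertices,
$$p(x)=\sum_Ma(M)\,x^{2d-2|M|}=\prod_{i=1}^d(x^2+\xi_i)\qquad\text{with all }\xi_i\ge0. \tag{8}$$

**Lemma 8.** *Let $a$ be nonnegative weights on $2d\le n$ vertices, with $d\ge1$. For $j=1,\dots,n$, let $\pi_j$ be the perfect matching law obtained by adding $s_j=n^2/(2j)$ to the weight of every pair. There is a test for $\mu_{n^{-2}}$ with input laws $\pi_1,\dots,\pi_n$ that accepts with probability at least $1/(23n^3)$.*

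*Proof.* Choose $j$ uniformly and write $s=s_j$. Delete each edge $e$ of the sample from $\pi_j$ independently with probability $s/(a_e+s)$. A matching $M$ with $2k$ holes is left with probability
$$a(M)\,(2k-1)!!\,s^k/H,$$
where $H$ is the total weight of the perfect matchings for $a+s$.

The numbers $q_k=(2j)^k/(2k-1)!!$ are largest at $k=j$, and
$$q_j=\frac{j^j}{j!}\,4^j\binom{2j}{j}^{-1}\le(2j+1)e^j .$$
Accept with probability $q_k/q_j$. Given $j$, the probability of obtaining and accepting $M$ is $a(M)n^{2k}/(Hq_j)$. So the accepted output has law $\mu_{n^{-2}}$, and the probability of acceptance is $p(n)/(Hq_j)$.

Put $K=\sum_in^2/(n^2+\xi_i)\le d$. By (8),
$$p(x)\le p(n)\exp\big(K(x^2/n^2-1)\big)$$
for real $x$. If $\zeta$ is a standard Gaussian, then $H=\mathbb E\,p(\sqrt s\,\zeta)$. For $j=\lceil K\rceil+1\le n$ this gives
$$H\le p(n)\,e^{-K}(1-K/j)^{-1/2}\le p(n)\,e^{-K}\sqrt j .$$
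This value of $j$ is chosen with probability $1/n$, and it then leads to acceptance with probability at least $e^{-2}/(3n^{3/2})$. □

In the following procedure, $n$ is always the size of the original graph, and $m$ is the even size of the current one.

**Generator for $\pi$ with $A$-ultrametric weights:**

(0) If $m=2$, return the only perfect matching.

(1) Apply the rescaling of Lemma 7 to both $a$ and $b$. Now $a\ge1/A$ on all pairs, and $a\le1$ between different parts.

(2) Take each part separately, adding an isolated vertex if its size is odd. Construct recursively the generators for its laws $\pi_1,\dots,\pi_n$.

(3) By Lemmas 8 and 5, obtain a generator for $\mu_{n^{-2}}$ on each part.

(4) By Lemmas 6 and 5, obtain a generator for $\mu_{n^{-2}}$ on all $m$ vertices.

(5) By Lemma 4, raise the activity to a value $\lambda$ between $n^2A$ and $2n^2A$.

(6) Apply Lemma 5 to the test that accepts a sample of $\mu_\lambda$ if it is perfect.

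**Theorem 4.** *Given $A$-ultrametric weights on an even number $n$ of vertices, together with a witness, the law $\pi$ can be sampled within variation distance $\epsilon\in(0,1)$ in time $O(\log^2n\,\log(nA/\epsilon))$ with $(nA/\epsilon)^{O(\log n)}$ processors.*

*Proof.* In step (2), extend $b$ by zero on the pairs containing the added vertex. Then $b+s_j$ is an ultrametric similarity, and $a+s_j$ is $A$-ultrametric with the same $A$. The new size $m'$ satisfies $m'-2\le(m-2)/2$, so the recursion has depth at most $\log_2n$.

Each round multiplies the length of the numbers by at most a constant. All lengths therefore stay $n^{O(1)}$. So does the logarithm of the inverse probability of the empty matching under each $\mu_\lambda$, and of any fixed perfect matching under each $\pi$. These matchings serve as $M_0$.

In step (6), adding the edge $uv$ shows that $u$ and $v$ are both holes with probability at most $1/(\lambda a_{uv})\le n^{-2}$. Hence this test accepts with probability at least $1/2$, and its output has law $\pi$.

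Step (5) uses $L=O(\log(nA))$ levels. Thus one round multiplies the cost by $(nAT)^{O(1)}$, and the final cost is $\Gamma=(nAT)^{O(\log n)}$. Let $T$ be a large enough multiple of $\log n\,\log(nA/\epsilon)$. Then $2^{-T}\Gamma\le\epsilon^2$, and Pinsker's inequality gives the accuracy of $\mathcal A_T$.

This algorithm performs at most $3^T\Gamma=(nA/\epsilon)^{O(\log n)}$ operations. A chain of dependent operations contains at most $T$ matings and $O(\log n)$ uses of Lemma 5. The $n^{O(\log n)}$ recursive instances are prepared beforehand, in time $O(\log n)$ per round. The total time is $O(T\log n)$. □

## 6 From counting to sampling

Let $G$ be any weighted graph with a perfect matching. For $u\in V$ put
$$N_u=\sum_{v\ne u}Z(\{u,v\})>0 .$$
This is the total weight of the matchings that miss $u$ and exactly one other vertex. We say that $(g_u)$ is a *$\kappa$-estimate* if, for some $c>0$ that need not be known,
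$$N_u/\kappa\le c\,g_u\le\kappa N_u\qquad\text{for all }u .$$

We start with the standard switching inequality, of the kind used in [JS89, JSV04].

**Lemma 9.** *In any weighted graph, for vertex sets $S,S'$ and $u\in S\triangle S'$,*
$$Z(S)Z(S')\le\sum_{v\in(S\triangle S')\setminus\{u\}}Z(S\triangle\{u,v\})\,Z(S'\triangle\{u,v\}).$$

*Proof.* Take matchings with hole sets $S$ and $S'$. The component of $u$ in their union is a path that ends at another vertex $v$ of $S\triangle S'$. Exchanging its edges is injective and preserves the product of the weights. □

Let $G^+$ be $G$ with a new vertex $o$, joined to every other vertex with weight 1. Write $Z^+$ for its hole sums, and put $z_x=Z^+(\{x\})$. Then $z_o=Z$, and $z_u=N_u$ for $u\in V$. For distinct vertices of $G^+$, define
$$\tau(x,w,u)=\frac{Z^+(\{x,w,u\})}{z_xz_wz_u},$$
and put $\tau=0$ if two of the arguments coincide.

**Lemma 10.** *For every edge $uv$ of $G$ and all vertices $x,w$ of $G^+$,*
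$$\tau(x,w,u)\le\tau(x,w,v)+\frac{2}{a_{uv}z_uz_v}.$$

*Proof.* Adding the edge $uv$ shows that $Z^+(\{y,u,v\})\le z_y/a_{uv}$ for $y\notin\{u,v\}$. This settles the case $v\in\{x,w\}$. In the other cases of coincidence, the left side is zero.

For four distinct vertices, Lemma 9 gives
$$\begin{aligned}
Z^+(\{x,w,u\})\,z_v&\le Z^+(\{x,w,v\})\,z_u+z_w\,Z^+(\{x,u,v\})+z_x\,Z^+(\{w,u,v\})\\
&\le Z^+(\{x,w,v\})\,z_u+2z_xz_w/a_{uv}.
\end{aligned}$$
Divide by $z_xz_wz_uz_v$. □

Suppose that $G$ is connected and that $(g_u)$ is a $\kappa$-estimate. Let $b_{uw}$ be the maximum, over paths from $u$ to $w$, of the least value of $a_{yy'}g_yg_{y'}$ on an edge $yy'$ of the path. This is an ultrametric similarity. It can be computed by repeated squaring in time $O(\log^2n)$. For $s\ge0$, define weights on all pairs of $V$ by
$$a_{uw}(s)=a_{uw}+s\,\frac{b_{uw}}{g_ug_w}.$$
Completion by such bottleneck weights is due to [Ope26]; see also [LM26]. The next lemma shows that crude values of the $N_u$ suffice to carry it out.

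**Lemma 11.** *Let $0<\epsilon<1$ and $\delta=\epsilon/(8n^3\kappa^4)$. The perfect matching laws of $a$ and $a(\delta)$ are within variation distance $\epsilon/2$. The rescaled weights $a_{uw}(\delta)g_ug_w$ are $(2/\delta)$-ultrametric, with witness $2b$.*

*Proof.* The second claim holds because $0\le a_{uw}g_ug_w\le b_{uw}$.

The weights $a(s)$ do not change if all $g_u$ are multiplied by a constant, so we may take $c=1$. Let $z_x(s)$ and $\tau_s$ refer to the weights $a(s)$, with the edges at $o$ unchanged. The functions $z_x(s)$ are nondecreasing. In particular, $z_u(s)\ge g_u/\kappa$ for $u\in V$.

Apply Lemma 10 along a path from $u$ to $w$ that attains $b_{uw}$. Since $\tau_s(x,w,w)=0$, we get, for every vertex $x$ of $G^+$,
$$\tau_s(x,w,u)\le2n\kappa^2/b_{uw}.$$
As long as $z_u(s)\le2z_u(0)$ for all $u\in V$, it follows that
$$\frac{d}{ds}\ln z_x(s)=\sum_{\{u,w\}\subseteq V}\frac{b_{uw}}{g_ug_w}\,z_u(s)z_w(s)\,\tau_s(x,w,u)
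\le\frac{n^2}{2}\cdot4\kappa^2\cdot2n\kappa^2=4n^3\kappa^4 .$$
Since $e^{\epsilon/2}<2$, continuity shows that this remains valid up to $s=\delta$.

Taking $x=o$, we see that the total weight of the perfect matchings grows by a factor of at most $e^{\epsilon/2}$. So each perfect matching of $G$ keeps at least a fraction $e^{-\epsilon/2}$ of its probability. □

We can now prove the main result. An output that is not a perfect matching of $G$ counts as a failure, and its probability is included in the variation distance.

**Theorem 5.** *Let $G$ be a weighted graph with a perfect matching. Given $\kappa\ge1$, a $\kappa$-estimate of the numbers $N_u$, and $0<\epsilon<1$, the law $\pi$ can be sampled within variation distance $\epsilon$*

*(a) in time $O(\log^2n\,\log(n\kappa/\epsilon))$ with $(n\kappa/\epsilon)^{O(\log n)}$ processors;*

*(b) if $G$ is bipartite, in time $O(\log n\,\log(n\kappa/\epsilon))$ with $(n\kappa/\epsilon)^{O(1)}$ processors.*

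*Proof.* (a) Passing to a connected component divides all of its numbers $N_u$ by the same factor. The estimate therefore remains a $\kappa$-estimate on each component. Apply Lemma 11 and Theorem 4 to the components in parallel, with total error $\epsilon/n$ for each.

(b) Let $V_1,V_2$ be the two sides. Put $\gamma_u=g_u$ for $u\in V_1$, and $\gamma_v=1/\max_u(a_{uv}g_u)$ for $v\in V_2$. The rescaled weights $a_{uv}\gamma_u\gamma_v$ are at most 1. Write $\hat Z$ for their hole sums.

Take $w\in V_1$ and $v\in V_2$, and let $u$ attain the maximum in $\gamma_v$. Since $u$ and $w$ lie on the same side, $\tau(o,w,u)=0$. Lemma 10 then gives $\tau(o,w,v)\le2/(a_{uv}z_uz_v)$. Hence
$$\frac{\hat Z(\{w,v\})}{\hat Z}=\frac{Z(\{w,v\})}{Z}\cdot\frac{a_{uv}g_u}{g_w}
\le\frac{2N_wg_u}{N_ug_w}\le2\kappa^2 .$$
For two holes on the same side, the ratio is zero.

By Lemma 9 with $S'=\emptyset$ and induction, $\hat Z(S)/\hat Z$ is at most $(2\kappa^2)^{|S|/2}$ times the number of pairings of $S$. Therefore
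$$\sum_S\lambda^{-|S|/2}\,\frac{\hat Z(S)}{\hat Z}\le\Big(1+\frac{2\kappa^2}{\lambda}\Big)^{\binom n2}\le e^{n^2\kappa^2/\lambda}.$$
For $\lambda=2n^2\kappa^2/\epsilon$, a sample of $\mu_\lambda$ for the rescaled weights is thus perfect with probability at least $1-\epsilon/2$. Conditional on being perfect, it has law $\pi$. Apply Theorem 3 with error $\epsilon/2$. □

In the corollaries, graphs are unweighted. By quasi-RNC we mean randomized time $\log^{O(1)}(n/\epsilon)$ with $\exp(\log^{O(1)}(n/\epsilon))$ processors. For RNC the number of processors is $(n/\epsilon)^{O(1)}$. Counting algorithms must succeed with probability at least $3/4$.

**Corollary 1.** *Let $\mathcal C$ be a class of graphs closed under vertex deletion. If one of the following problems is in quasi-RNC on $\mathcal C$, then all three are:*

1. *approximating the number of perfect matchings within a factor $n^{O(1)}$;*
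2. *almost uniform generation of perfect matchings;*
3. *approximating the number of perfect matchings within a factor $1+\epsilon$.*

*If the graphs in $\mathcal C$ are bipartite, the same holds for RNC.*

*Proof.* Given an algorithm for 1, approximate all the numbers $Z(\{u,v\})$ in parallel, taking medians to reduce the failure probability. Then apply Theorem 5. An algorithm for 3 clearly solves 1.

It remains to pass from 2 to 3. We use the usual product estimator, with all its factors estimated at once. Draw a perfect matching $e_1,\dots,e_{n/2}$, and answer zero if none is obtained. Order it so that $e_i$ covers the least vertex not covered earlier. Let $G_i\in\mathcal C$ be obtained by deleting the vertices of $e_1,\dots,e_{i-1}$. Let $p_i$ be the probability that a uniform perfect matching of $G_i$ contains $e_i$. Then $Z=1/\prod_ip_i$.

There are fewer than $n$ candidates for each $e_i$. So, for an exact sample, all $p_i$ are at least $1/(10n^2)$ with probability at least $19/20$. For a sample within distance $1/20$, this holds with probability at least $9/10$. We then estimate all the $p_i$ in parallel, with relative error $\epsilon/(2n)$. For each, $(n/\epsilon)^{O(1)}$ samples within distance $\epsilon/(100n^3)$ suffice. □

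**Corollary 2.** *There is a randomized polynomial-time algorithm that, given any graph $G$ with a perfect matching, outputs a string of $O(n\log n)$ bits which with high probability has the following property. From $G$ and the string, perfect matchings can be sampled within any distance $\epsilon\in(0,1)$ of uniform, in time $O(\log^2n\,\log(n/\epsilon))$ with $(n/\epsilon)^{O(\log n)}$ processors.*

*Proof.* The number of perfect matchings of an arbitrary graph has a fully polynomial randomized approximation scheme [Ope26, LM26]. Use it to estimate each $N_u$ within a constant factor, and round the estimate to a power of two. Each exponent has $O(\log n)$ bits. Apply Theorem 5. □

Perfect matchings can be counted exactly in NC in graphs with no $K_{3,3}$ minor [Vaz89]. This class is closed under vertex deletion, so Theorem 5 gives the following.

**Corollary 3.** *Perfect matchings of graphs with no $K_{3,3}$ minor, and in particular of planar graphs, can be generated almost uniformly in polylogarithmic time with $(n/\epsilon)^{O(\log n)}$ processors. For the bipartite graphs in this class, the problem is in RNC.*

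## 7 Conclusions and Open Problems

We have shown that, up to a quasi-polynomial number of processors, the only obstacle to sampling perfect matchings in parallel is to estimate $n$ numbers within a polynomial factor. For bipartite graphs, the question of [MVV87], in its almost uniform form, is equivalent to approximating the permanent of a 0/1 matrix in RNC.

The main question left open is whether these estimates can be computed in polylogarithmic time for all graphs. We do not know this even in the bipartite case.

A second question is whether polynomially many processors suffice in Theorem 5(a). Our bound loses a polynomial factor in each of the $O(\log n)$ rounds of Section 5. By Lemma 11, it would be enough to remove this loss for weights within a polynomial factor of an ultrametric similarity.

## References

[ABC+25] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

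[ACV24] N. Anari, S. Chewi, and T.-D. Vuong. Fast parallel sampling under isoperimetry. arXiv:2401.09016, 2024.

[AGR24] N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. In *56th ACM Symposium on Theory of Computing*, 2024.

[AHL+23] N. Anari, Y. Huang, T. Liu, T.-D. Vuong, B. Xu, and K. Yu. Parallel discrete sampling via continuous walks. In *55th ACM Symposium on Theory of Computing*, 2023.

[DSS96] J. Díaz, M. Serna, and P. Spirakis. Sampling matchings in parallel. Manuscript, November 1996.

[Gar73] A. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[HL72] O. Heilmann and E. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25:190–232, 1972.

[JS89] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18:1149–1178, 1989.

[JSV04] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51:671–697, 2004.

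[JVV86] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[LM26] C. Liu and B. Meng. A simplified proof of the FPRAS for counting perfect matchings. arXiv:2610.26803, 2026.

[Mas90] J. Massey. Causality, feedback and directed information. In *International Symposium on Information Theory and its Applications*, 1990.

[MVV87] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[MY26] T. Miao and Y. Yin. Sampling matchings in near-linear time. arXiv:2609.21936, 2026.

[Ope26] OpenAI. A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math, September 2026.

[RSW92] Y. Rabinovich, A. Sinclair, and A. Wigderson. Quadratic dynamical systems. In *33rd IEEE Symposium on Foundations of Computer Science*, pages 304–313, 1992.

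[SW86] R. Swendsen and J.-S. Wang. Replica Monte Carlo simulation of spin-glasses. *Physical Review Letters*, 57:2607–2609, 1986.

[Ten95] S.-H. Teng. Independent sets versus perfect matchings. *Theoretical Computer Science*, 145:381–390, 1995.

[Vaz89] V. Vazirani. NC algorithms for computing the number of perfect matchings in $K_{3,3}$-free graphs and related problems. *Information and Computation*, 80:152–164, 1989.
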